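\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}
\title{Guessing with a Bit of Help Beyond Uniform Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much does a guesser gain from a few bits sent by a helper who sees the secret through a memoryless channel? Weinberger and Shayevitz measured the gain by the \emph{guessing efficiency}, the best asymptotic ratio of the $s$th guessing moments with and without help, and bounded it for uniform binary secrets. We characterize it, on finite alphabets, for every non-uniform i.i.d.\ source, every indecomposable channel and every fixed number of bits. For a non-lattice source it equals $e^{-sI}$, where $I$ is the supremum of the Arimoto information of order $1/(1+s)$ over all block quantizers of the helper's observation. Lattice sources need an explicit correction. For all sources and channels, we find the limiting value per bit, as the number of bits grows, in single-letter form: it is a reverse hypercontractivity exponent. For a binary source of vanishing nonzero bias and a binary symmetric channel, we use recent noise stability inequalities to show that a Dictator is an asymptotically optimal one-bit helper at every noise level if $s\le\sqrt2-1$, at high enough noise for every $s$, and at low enough noise if and only if $s\le1$. Thus for $s=1$ and crossover probability $\delta\le0.007$ the efficiency tends to $1/2+\sqrt{\delta(1-\delta)}$, although it is at most $1/2+\delta$ at zero bias. Finally, the Greedy Dictator conjecture for the erasure channel holds at erasure probability $1/2$, and fails for $s=1$ at every erasure probability in $(1/2,1)$.
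\end{abstract}

\section{Introduction}

Alice wants to identify a random vector $X^n$ by naming candidates one at a time \cite{massey}. She does best by naming them in order of decreasing probability, and her effort is measured by the $s$th moment of the number of guesses. Arikan \cite{arikan} showed that for an i.i.d.\ source this moment grows exponentially, with exponent $s$ times the R\'enyi entropy of order $1/(1+s)$. With side information, Arimoto's conditional entropy takes over this role.

Weinberger and Shayevitz \cite{WS} introduced a helper, Bob, who observes $X^n$ through a memoryless channel and may send Alice a single bit. One bit cannot change the exponent, so they asked for the best constant factor by which it can reduce the moment, and called this factor the \emph{guessing efficiency}. They defined it for arbitrary sources and channels. For a uniform binary source they gave upper and lower bounds, which leave a gap, and they conjectured an optimal function for the binary erasure channel (BEC). Arikan's inequalities do not settle the problem, since his two bounds differ by a factor of order $n^s$.

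In Section~\ref{sec:main} we characterize the efficiency of every non-uniform source, for every indecomposable channel and any fixed number $M$ of messages. If the source is non-lattice, as almost every source on three or more letters is, the answer is
\begin{equation}\label{eq:intro}
\exp\Big(-s\,\sup_{m,f}\big[H_{\frac1{1+s}}(X^m)-H_{\frac1{1+s}}(X^m\mid f(Y^m))\big]\Big),
\end{equation}
where $f$ ranges over $M$-valued functions of $m$ channel outputs. In \cite{WS}, the guessing problem was presented as a relative of the most informative Boolean function problem \cite{CK}. Equation \eqref{eq:intro} says that for such sources it is exactly the R\'enyi version of that problem. The uniform source is a singular case.

The formula is multi-letter, and we evaluate it in two regimes. In Section~\ref{sec:perbit} we let the number $k$ of bits grow. For every source and channel the efficiency is then $2^{-\theta k+o(k)}$, where $\theta$ is a single-letter reverse hypercontractivity exponent. For a uniform input to a binary symmetric channel (BSC) with crossover probability $\delta$, this gives $\theta=s\rho^2/(1+s-s\rho^2)$ with $\rho=1-2\delta$, where \cite{WS} had $\theta\le s\rho^2$. In Section~\ref{sec:dict} we treat one bit and the BSC, for a binary source of vanishing bias and for a related non-lattice family. We obtain the efficiency in closed form for all $\delta$ when $s\le\sqrt2-1$, for $\delta\le29/4000$ when $s\le1$, and for $\delta$ near $1/2$ when $s$ is arbitrary. We also show that for $s=1$ the efficiency is discontinuous at the uniform source, for every $0<\delta<1/2$. Section~\ref{sec:bec} proves the conjecture of \cite{WS} at erasure probability $1/2$ and refutes it in general. We do not determine the one-bit efficiency of the exactly uniform source over the BSC.

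\textit{Related Work.} Graczyk, Lapidoth, Merhav and Pfister \cite{GLMP} found the guessing exponent when Bob communicates at a positive rate. That scale does not detect a bounded number of bits. Refinements of Arikan's bounds appear in \cite{SV}, and the role of tilted distributions in guessing is developed in \cite{tilt}. The Courtade--Kumar conjecture was proved in 2026 \cite{Chen,KT,KS}. Stronger inequalities of order $1/2$ followed, with computer-assisted proofs, in work of Chen, Watanabe and Yu \cite{CWY}, Javanmard, Mirrokni and Woodruff \cite{JMW}, and Ky \cite{Ky}; see also \cite{AM}. The inequalities we take from \cite{CWY,Ky} concern the uncertainty of the bit given the string, or assume a balanced bit. We need the uncertainty of the string given a bit of arbitrary bias, and they are used only in parts (a) and (b) of Theorem~\ref{thm:dict}. Our main converse combines the invariance principle \cite{MOO} with Witsenhausen's simulation of Gaussian pairs \cite{Wit}, a combination used earlier for non-interactive simulation \cite{GKS}. The passage from functions to sets in Section~\ref{sec:perbit} is in the spirit of \cite{AG}, and the covering scheme resembles that of \cite{BM}. The high-noise argument follows the global-then-local pattern of \cite{Sam,Yu}.

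\section{Problem Statement}\label{sec:problem}

Let $P$ be a positive distribution on a finite set $\mathcal X$ with $|\mathcal X|\ge2$. Let $W$ be a channel from $\mathcal X$ to a finite set $\mathcal Y$, with every output reachable. We call $W$ \emph{indecomposable} if the bipartite graph $\{(x,y):W(y|x)>0\}$ is connected. Write $TF(x^n):=\sum_{y^n}W^n(y^n|x^n)F(y^n)$.

A \emph{helper} with $M$ messages is a map $f=(f_1,\dots,f_M)$ from $\mathcal Y^n$ to the probability simplex $\Delta_M$. Given $X^n=x^n$, Alice receives message $b$ with probability $g_b(x^n):=Tf_b(x^n)$. Fix $s>0$. For a nonnegative vector $p$ with entries $p_{(1)}\ge p_{(2)}\ge\cdots$, put $G_s(p):=\sum_i i^sp_{(i)}$. The guessing efficiency is
\begin{equation}\label{eq:def}
\gamma_{s,M}(P,W):=\limsup_{n\to\infty}\ \min_f\ \frac{\sum_{b=1}^M G_s(P^ng_b)}{G_s(P^n)}.
\end{equation}
Since $G_s$ is a minimum of linear forms, it is concave, and deterministic helpers attain the minimum. The case $M=2$ is the definition in \cite{WS}.

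Throughout, logarithms are natural, and
\[
\alpha:=\frac1{1+s},\qquad c_P:=\sum_xP(x)^\alpha,\qquad Q:=\frac{P^\alpha}{c_P},\qquad \pi:=QW.
\]
Unless stated otherwise, expectations and the quantities $\|g\|_r:=(\E g^r)^{1/r}$ are taken under $Q^n$ for functions of $x^n$, and under $\pi^n$ for functions of $y^n$.

Let $\imath(x):=-\ln P(x)$, and suppose that $P$ is not uniform. The differences $\imath(x)-\imath(x')$ generate either a group $\lambda\mathbb Z$ with $\lambda>0$, or a dense subgroup of $\R$. In the second case we call $P$ \emph{non-lattice} and set $\lambda=0$. For $\lambda>0$ and $0<g\le1$, let $[g]_u$ be the largest number of the form $e^{-u-j\lambda}$, $j\in\mathbb Z$, that does not exceed $g$, and let $[0]_u=0$. For a $[0,1]$-valued random variable $g$, define
\[
N_0(g):=\|g\|_\alpha,\qquad N_\lambda(g):=\frac1{1-e^{-\lambda}}\int_0^\lambda\big\|[g]_u\big\|_\alpha\,du\quad(\lambda>0).
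\]

\begin{prop}\label{prop:N}
$N_\lambda(g)$ is a weakly continuous function of the law of $g$, and $e^{-\lambda}\|g\|_\alpha\le N_\lambda(g)\le\|g\|_\alpha$.
\end{prop}
\begin{IEEEproof}
Only $\lambda>0$ needs comment. If $g_n\to g$ in law, then $\E[g_n]_u^\alpha\to\E[g]_u^\alpha$ for all but countably many $u$, and dominated convergence applies. The lower bound follows from $[g]_u\ge e^{-\lambda}g$. The upper bound follows from $\int_0^\lambda[g]_u\,du=(1-e^{-\lambda})g$ and the superadditivity of $\|\cdot\|_\alpha$ on nonnegative functions.
\end{IEEEproof}

For uniform $P$, let $g^*$ be the decreasing rearrangement of $g$ on $[0,1]$. Comparing the sum $G_s$ with an integral gives, uniformly over $g:\mathcal X^n\to[0,1]$,
\begin{equation}\label{eq:unif}
\frac{G_s(P^ng)}{G_s(P^n)}=(1+s)\int_0^1g^*(u)u^s\,du+o(1).
\end{equation}

\section{The Guessing Efficiency of a Non-Uniform Source}\label{sec:main}

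\begin{thm}\label{thm:main}
Let $P$ be non-uniform and $W$ indecomposable. For every $s>0$ and $M\ge2$, the limit superior in \eqref{eq:def} is a limit, and
\begin{equation}\label{eq:main}
\gamma_{s,M}(P,W)=\inf_{m\ge1}\ \min_{f:\mathcal Y^m\to\Delta_M}\ \sum_{b=1}^MN_\lambda(Tf_b).
\end{equation}
Deterministic $f$ suffice on the right. If $P$ is non-lattice, the right side equals \eqref{eq:intro}.
\end{thm}

In the non-lattice case the sum in \eqref{eq:main} is $e^{-E_0(s)}$, where $E_0$ is Gallager's function for the input $Q^m$ and the quantized channel. So for the average guessing time, Bob should choose the quantizer with the largest cutoff rate under the tilted source.

The proof has three parts. We evaluate helpers that read a fixed number of letters. We then bound an arbitrary helper by the same functional, computed under a reweighted source. Finally we show that the reweighting gives Bob no advantage.

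We begin with an integral representation. For $g:\mathcal X^n\to[0,1]$ let $K(t):=\#\{x^n:P^n(x^n)g(x^n)\ge e^{-t}\}$. Then
\[
G_s(P^ng)=\int_\R e^{-t}\sum_{i\le K(t)}i^s\,dt .
\]
The inner sum lies between $K^{1+s}/(1+s)$ and $K^{1+s}/(1+s)+K^s$. For any $\eta>0$ we have $K^s\le\eta K^{1+s}+\eta^{-s}K$, and $\int K(t)e^{-t}dt\le1$. Let $L_n:=\sum_i\imath(X_i)$ and $\kappa(v):=e^{-\alpha v}\I(v\ge0)$. Since $Q^n=e^{-\alpha L_n}/c_P^n$,
\[
e^{-\alpha t}K(t)=c_P^n\,h_g(t),\qquad h_g(t):=\E\big[g^\alpha\,\kappa(t-L_n+\ln g)\big],
\]
where terms with $g=0$ vanish. Therefore, with $J_g:=c_P^{n(1+s)}\int h_g^{1+s}dt$,
\begin{equation}\label{eq:cake}
J_g\le(1+s)\,G_s(P^ng)\le\big(1+(1+s)\eta\big)J_g+(1+s)\eta^{-s}.
\end{equation}

As $P$ is non-uniform, $\sigma_n^2:=\Var L_n$ is a positive multiple of $n$. Put $z(t):=(t-\E L_n)/\sigma_n$ and $Z_n:=z(L_n)$. Let $\varphi$ be the standard normal density, and $I_s:=\int\varphi^{1+s}$. Fix a value $\imath_0$ of $\imath$. For $\lambda>0$, let $\nu_u$ be $\lambda$ times the counting measure on $n\imath_0+u+\lambda\mathbb Z$, so that Lebesgue measure is the average of $\nu_u$ over $u\in[0,\lambda)$. For $\lambda=0$, let $\nu_u$ be Lebesgue measure, and ignore $u$ and averages over it. Since $L_n\in n\imath_0+\lambda\mathbb Z$ in the lattice case,
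\begin{equation}\label{eq:psi}
\int g^\alpha\kappa(t-L_n+\ln g)\,\nu_u(dt)=\psi_u(g):=
\begin{cases}\dfrac{\lambda\,[g]_u^\alpha}{1-e^{-\alpha\lambda}},&\lambda>0,\\[2mm] g^\alpha/\alpha,&\lambda=0.\end{cases}
\end{equation}
Let $A(g)$ be the average over $u$ of $(\E\psi_u(g))^{1+s}$. Then $N_\lambda(g)=A(g)/A(1)$.

\subsection{Helpers That Read a Fixed Number of Letters}

\begin{lem}\label{lem:fixed}
Let $P$ be non-uniform, and let $g$ be a fixed $[0,1]$-valued function of the first $m$ letters. Then $G_s(P^ng)/G_s(P^n)\to N_\lambda(g)$.
\end{lem}
\begin{IEEEproof}
We use the local limit theorems \cite{Feller,Stone}. For $\lambda>0$ they state that $\sigma_n\Pr(L_n=t)=\lambda\varphi(z(t))+o(1)$, uniformly over $t\in n\imath_0+\lambda\mathbb Z$. For $\lambda=0$ and fixed $a>0$, they state that $\sigma_n\Pr(t<L_n\le t+a)=a\varphi(z(t))+o(1)$, uniformly over $t\in\R$.

Condition on the first $m$ letters, and apply these to the sum of the other terms. The function $\kappa$ is monotone and exponentially decaying on its support, so the estimates can be summed against it. This gives
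\[
\sigma_nh_g(t)=\varphi(z(t))\,\E\psi_{t-n\imath_0}(g)+o(1)
\]
uniformly in $t$. As functions of $z$, the left side and the main term on the right are bounded in $L^1$. Their difference therefore tends to zero in $L^{1+s}$. The second factor of the main term is periodic in $z$ with period $\lambda/\sigma_n\to0$, or is constant. Hence
\begin{equation}\label{eq:limit}
\sigma_n^s\int h_g^{1+s}dt\ \longrightarrow\ I_s\,A(g).
\end{equation}
Apply this to $g$ and to the constant $1$. Since $c_P>1$, $J_1$ grows exponentially, and \eqref{eq:cake} with $\eta\downarrow0$ proves the claim.
\end{IEEEproof}

\subsection{A Converse Under a Reweighted Source}

Let $\tilde Q_n$ be the probability measure proportional to $\varphi(Z_n)^sQ^n$. We write $\tilde\E$ and $\tilde N_\lambda$ for quantities computed under $\tilde Q_n$.

\begin{lem}\label{lem:conv}
Let $P$ be non-uniform. Uniformly over $g:\mathcal X^n\to[0,1]$,
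\[
G_s(P^ng)/G_s(P^n)\ge\tilde N_\lambda(g)-o(1).
\]
\end{lem}
\begin{IEEEproof}
All error terms are uniform in $g$ and $u$. The function $\varphi^s$ is Lipschitz, and $g^\alpha\kappa(t-L_n+\ln g)\le\kappa(t-L_n)$. Replacing $z(t)$ by $Z_n$ and using \eqref{eq:psi} thus gives
\[
\int h_g(t)\varphi(z(t))^s\,\nu_u(dt)=\E\big[\psi_u(g)\varphi(Z_n)^s\big]+O(\sigma_n^{-1})=I_s\,\tilde\E\psi_u(g)+o(1),
\]
because $\E\varphi(Z_n)^s\to I_s$. Also $\int\varphi(z(t))^{1+s}\nu_u(dt)=\sigma_n(I_s+o(1))$. By H\"older's inequality,
\[
\sigma_n^s\int h_g^{1+s}\,d\nu_u\ \ge\ I_s\big(\tilde\E\psi_u(g)\big)^{1+s}-o(1).
\]
Average over $u$, and use \eqref{eq:cake} together with \eqref{eq:limit} for the constant $1$.
\end{IEEEproof}

\subsection{Removing the Reweighting}

The measure $\tilde Q_n$ is not a product, and it stays at a positive total variation distance from $Q^n$. A function such as Majority does behave differently under the two. Nevertheless, whatever a helper achieves under $\tilde Q_n$ can be reproduced by another helper under a product measure. Let $\mathcal L$ be the weak closure of the set of laws of $Tf(X^m)\in\Delta_M$, where $X^m\sim Q^m$, over all $m$ and all helpers $f$.

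\begin{lem}\label{lem:transfer}
Let $P$ be non-uniform and $W$ indecomposable. For any helpers $f^{(n)}$ on $\mathcal Y^n$, every weak limit point of the laws of $Tf^{(n)}$ under $\tilde Q_n$ belongs to $\mathcal L$.
\end{lem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Lemma~\ref{lem:fixed} bounds the limit superior in \eqref{eq:def} by the right side of \eqref{eq:main}. For the converse, take optimal helpers along a subsequence that attains the limit inferior, and along which the laws in Lemma~\ref{lem:transfer} converge. By Lemmas~\ref{lem:conv} and~\ref{lem:transfer} and Proposition~\ref{prop:N}, the limit inferior is at least the value of $\sum_bN_\lambda(g_b)$ at some law in $\mathcal L$. By continuity, this value is at least the right side of \eqref{eq:main}.

By Lemma~\ref{lem:fixed}, the sum in \eqref{eq:main} is a limit of concave functions of $f$, so it is minimized by a deterministic helper. Finally,
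\[
\sum_b\|g_b\|_\alpha=\frac{\sum_b\big(\sum_{x^m}(P^mg_b)^\alpha\big)^{1/\alpha}}{\big(\sum_{x^m}(P^m)^\alpha\big)^{1/\alpha}}=e^{sH_\alpha(X^m|f(Y^m))-sH_\alpha(X^m)},
\]
where the R\'enyi and Arimoto entropies refer to the source $P^m$.
\end{IEEEproof}

\section{The Value per Bit}\label{sec:perbit}

Let $q$ be the largest $r\in[\alpha,1]$ for which the one-letter inequality
\begin{equation}\label{eq:rh}
\|TF\|_\alpha\ge\|F\|_r\qquad\text{for all }F:\mathcal Y\to[0,\infty)
\end{equation}
holds, and put $\theta:=1/q-1\in[0,s]$. Jensen's inequality shows that $r=\alpha$ is always admissible.

\begin{thm}\label{thm:perbit}
For every source $P$, uniform or not, every channel $W$ and every $s>0$,
\[
\lim_{M\to\infty}\frac{-\ln\gamma_{s,M}(P,W)}{\ln M}=\theta .
\]
For non-uniform $P$, moreover, $\gamma_{s,M}(P,W)\ge e^{-\lambda}M^{-\theta}$ for every $M$.
\end{thm}
\begin{IEEEproof}
\emph{Converse.} Since $\alpha\le q$, Minkowski's integral inequality extends \eqref{eq:rh} with $r=q$ to functions of any number of letters. For a deterministic helper whose cells have $\pi^n$-masses $\beta_b$, we obtain
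\begin{equation}\label{eq:cells}
\|g_b\|_\alpha\ge\beta_b^{1+\theta},\qquad\sum_b\|g_b\|_\alpha\ge M^{-\theta}.
\end{equation}
For non-uniform $P$ and indecomposable $W$, apply Theorem~\ref{thm:main} and Proposition~\ref{prop:N}. If $W$ is decomposable, the indicator of a component shows that $\theta=s$. In that case $\gamma_{s,M}\ge M^{-s}$ suffices, and this always holds because Alice can interleave her $M$ lists without any help.

For uniform $P$, take $s'>s$ and $\alpha':=1/(1+s')$. Two applications of H\"older's inequality give
\[
\int_0^1g_b^*u^s\,du\ \ge\ (1-s/s')^{s'}\|g_b\|_{\alpha'},\qquad
\|g_b\|_{\alpha'}\ \ge\ \|g_b\|_\alpha^{s'/s}\|g_b\|_1^{1-s'/s}\ \ge\ \beta_b^{1+\theta s'/s}.
\]
By \eqref{eq:unif}, $\gamma_{s,M}$ is at least a positive constant times $M^{-\theta s'/s}$. Let $s'\downarrow s$.

\emph{Achievability.} Every helper on finitely many letters satisfies
\begin{equation}\label{eq:ach}
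\gamma_{s,M}\le(1+s)\sum_b\|g_b\|_\alpha .
\end{equation}
For non-uniform $P$ this follows from Lemma~\ref{lem:fixed}. For uniform $P$ it follows from \eqref{eq:unif}, since $g^*u^s=(g^*)^\alpha\big((g^*)^\alpha u\big)^s$ and $g^*(u)^\alpha u\le\E g^\alpha$.

If $q=1$ there is nothing more to prove. Otherwise fix $r\in(q,1)$ and an $F$ with $\|TF\|_\alpha<\|F\|_r$. The function $F^{\otimes m}$ is constant on type classes. On some class $B$, its value $F_B$ satisfies
\[
F_B^r\,\pi^m(B)\ge(m+1)^{-|\mathcal Y|}\|F\|_r^{rm},
\]
while $F_B\|T\I_B\|_\alpha\le\|TF\|_\alpha^m$. For large $m$ we thus have $\|T\I_B\|_\alpha<\beta^{1/r}$, where $\beta:=\pi^m(B)\in(0,1)$. Fix such an $m$.

For large $M$, let $j$ be the largest integer with $(M-1)\beta^j\ge s\ln M$, so that $\beta^j=O(M^{-1}\ln M)$. Bob reads $M-1$ disjoint blocks of $jm$ letters each. He sends the index of the first block that lies in $B^j$, and sends $M$ if there is none. For $b<M$ we have $\|g_b\|_\alpha\le\|T\I_B\|_\alpha^j\le\beta^{j/r}$. Also $\|g_M\|_\alpha\le\E g_M\le e^{-(M-1)\beta^j}\le M^{-s}$. By \eqref{eq:ach}, $\gamma_{s,M}\le M^{1-1/r+o(1)}$. Let $r\downarrow q$.
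\end{IEEEproof}

For a uniform input to a BSC, \eqref{eq:rh} holds if $1-r\ge\rho^2(1-\alpha)$, by Borell's inequality \cite{Borell}. Perturbing the constant function shows that this condition is also necessary. Hence
\begin{equation}\label{eq:theta}
\theta=\frac{s\rho^2}{1+s(1-\rho^2)},\qquad\rho=1-2\delta .
\end{equation}
For $0<\delta<1/2$, the exponent $s\rho^2$ given by strong data processing in \cite[Remark 12]{WS} is therefore not tight.

\section{One Bit over the Binary Symmetric Channel}\label{sec:dict}

Let $0<\delta<1/2$, and let $T_\rho$ be the noise operator on the uniform cube $\{-1,1\}^n$. Put $S_\alpha(t):=t^\alpha+(1-t)^\alpha$ and
\[
\Lambda_s(\delta):=\inf_{n,f}\big(\|T_\rho f\|_\alpha+\|1-T_\rho f\|_\alpha\big),\qquad D_s(\delta):=2^{-s}S_\alpha(\delta)^{1+s}.
\]
The infimum is over $\{0,1\}$-valued $f$ or, equivalently by concavity, over $[0,1]$-valued $f$. A Dictator gives the value $D_s(\delta)$, and $D_1(\delta)=1/2+\sqrt{\delta(1-\delta)}$.

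\begin{prop}\label{prop:op}
(i) Let each source letter consist of a uniform bit and an independent non-lattice symbol, and let Bob observe the bit through a BSC$(\delta)$. Then $\gamma_{s,2}=\Lambda_s(\delta)$.

(ii) For a Bernoulli$(p)$ source and a BSC$(\delta)$, $\gamma_{s,2}\to\Lambda_s(\delta)$ as $p\to1/2$ with $p\ne1/2$.
\end{prop}
\begin{IEEEproof}
Part (i) is a case of Theorem~\ref{thm:main}. In (ii), both $\lambda$ and the mean $\eta$ of $Q$ tend to zero, and we may assume $\eta>0$. The upper bound follows by fixing $f$ in \eqref{eq:main} and using Proposition~\ref{prop:N}.

For the lower bound, take uniform signs $(U,V)$ with correlation $\rho':=\rho(1+\eta)/(1-\rho\eta)$. Independently, reset $U$ to $1$ with probability $\eta$ and $V$ to $1$ with probability $\rho\eta$. The resulting pair $(X,Y)$ has law $Q\times W$, as its means and covariance show. For any $f$,
\[
Tf(X^m)=\E[T_{\rho'}f'(U^m)\mid X^m],\qquad f':=\E[f(Y^m)\mid V^m].
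\]
Jensen's inequality and Theorem~\ref{thm:main} give $\gamma_{s,2}\ge e^{-\lambda}\Lambda_s((1-\rho')/2)$. Finally, $\Lambda_s$ is continuous on $(0,1/2)$, because $\|T_{\rho'}f-T_\rho f\|_2\le\max_k|\rho'^k-\rho^k|$ for all $n$ and $f$.
\end{IEEEproof}

\begin{cor}
For $s=1$ and every $0<\delta<1/2$, the one-bit efficiency of a Bernoulli$(p)$ source over a BSC$(\delta)$ is discontinuous at $p=1/2$.
\end{cor}
\begin{IEEEproof}
At $p=1/2$ it is at most $1-\rho/2$ \cite[Theorem 3]{WS}. By \eqref{eq:cells} and \eqref{eq:theta}, $\Lambda_1(\delta)\ge2^{-\rho^2}$. The function $\ln(1-\rho/2)+\rho^2\ln2$ is strictly convex on $[0,1]$ and vanishes at both ends. Hence $2^{-\rho^2}>1-\rho/2$.
\end{IEEEproof}

\begin{thm}\label{thm:dict}
We have $\Lambda_s(\delta)=D_s(\delta)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $0<s\le\sqrt2-1$ and $0<\delta<1/2$;
\item[(b)] $0<s\le1$ and $0<\delta\le29/4000$;
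\item[(c)] $s>0$ and $\delta_1(s)\le\delta<1/2$, for some $\delta_1(s)<1/2$.
\end{enumerate}
For every $s>1$, $\Lambda_s(\delta)<D_s(\delta)$ for all sufficiently small $\delta$.
\end{thm}

For (a) and (b) we quote three results. In them $f$ is $\{0,1\}$-valued with mean $\mu$, $g=T_\rho f$, and $S:=S_{1/2}$.
\begin{itemize}
\item \cite[Theorem 1.1 and Corollary 7.1]{Ky}: if $\mu=1/2$ and $1/2\le\alpha<1$, then
\begin{equation}\label{eq:K1}
\E g^\alpha\ge S_\alpha(\delta)/2 .
\end{equation}
\item \cite[Theorem 1.2]{Ky}: for every $\mu$,
\begin{equation}\label{eq:K2}
\E S(g)\ge S(\delta)+S(\mu)-\sqrt2 .
\end{equation}
\item \cite[Section 5]{CWY}: for $\delta\le29/4000$ and every $\mu$,
\begin{equation}\label{eq:C}
\E S(g)-1\ge(S(\delta)-1)\,B(2\mu-1).
\end{equation}
Here $B$ is an even polynomial, concave on $[-1,1]$, with $B(0)=1$, $B(\pm1)=0$ and $-BB''\le1.61$ on $[-1,1]$. (The last property is their certified inequality (30) at $t=0$ and $x=0$.)
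\end{itemize}
Inequality \eqref{eq:K1} extends to $[0,1]$-valued $f$ of mean $1/2$. Indeed, its left side is concave in $f$, and the extreme points of this set of functions are Boolean.

\begin{lem}\label{lem:convex}
For $1/2\le\alpha<1$, define the increasing function $\Gamma$ on $[1,\sqrt2]$ by $S_\alpha=\Gamma\circ S$. Then $\Gamma$ is convex, and $\ln\Gamma(v)$ is convex in $\ln v$. If $\alpha\ge1/\sqrt2$, then $\ln\Gamma(v)$ is convex in $v$.
\end{lem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:dict}]
Let $f$ be Boolean. We may assume $0<\mu\le1/2$. Put $\bar\mu:=1-\mu$ and $d:=S_\alpha(\delta)/S_\alpha(1/2)$, so that $D_s(\delta)=d^{1+s}$. We first show that in cases (a) and (b),
\begin{equation}\label{eq:mult}
\E S_\alpha(g)\ge d\,S_\alpha(\mu).
\end{equation}
Let $v:=\E S(g)\in[1,\sqrt2]$. By Jensen's inequality, it suffices to prove
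\[
\Gamma(v)\,\Gamma(\sqrt2)\ge\Gamma(S(\delta))\,\Gamma(S(\mu)).
\]
In case (a), \eqref{eq:K2} says that the pair $(\sqrt2,v)$ weakly majorizes $(S(\delta),S(\mu))$. Since $\alpha\ge1/\sqrt2$, the function $\ln\Gamma$ is increasing and convex, and the claim follows.

In case (b), put $u:=|2\mu-1|$ and $c:=S(\delta)-1\le0.082$. Concavity gives $B(t)\ge1-t$ on $[0,1]$, and hence
\[
1-B(u)\le1.61\int_0^u\frac{u-t}{1-t}\,dt\le1.61\,u^2 .
\]
We have $1.61c\le(1+c)/8$ and $S(\mu)/\sqrt2\le1-u^2/8$. So \eqref{eq:C} gives
\[
v\ge(1+c)(1-u^2/8)\ge S(\delta)S(\mu)/\sqrt2 .
\]
Thus $(\ln\sqrt2,\ln v)$ weakly majorizes $(\ln S(\delta),\ln S(\mu))$, and Lemma~\ref{lem:convex} again gives the claim.

We now correct for the bias of $f$. Let $a:=\E g^\alpha/\mu^\alpha$ and $b:=\E(1-g)^\alpha/\bar\mu^\alpha$. The function $(1-f)/(2\bar\mu)$ takes values in $[0,1]$ and has mean $1/2$, so \eqref{eq:K1} gives $b\ge d$. Inequality \eqref{eq:mult} reads $\mu^\alpha(a-d)+\bar\mu^\alpha(b-d)\ge0$. Multiply it by $\mu^{1-\alpha}$, and add the nonnegative term $\bar\mu^\alpha(\bar\mu^{1-\alpha}-\mu^{1-\alpha})(b-d)$. The result is $\mu a+\bar\mu b\ge d$. By convexity,
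\[
\|g\|_\alpha+\|1-g\|_\alpha=\mu a^{1+s}+\bar\mu b^{1+s}\ge d^{1+s}.
\]
This proves (a) and (b). Case (c) is proved in the Appendix.

Finally let $s>1$, so that $\alpha<1/2$. For Majority on $2k+1$ bits, as $\delta\to0$,
\[
\E g^\alpha=\E(1-g)^\alpha=\tfrac12+2^{-2k-1}\binom{2k+1}{k}(k+1)^\alpha\,\delta^\alpha+o(\delta^\alpha).
\]
The coefficient of $\delta^\alpha$ is $1/2$ for a Dictator ($k=0$), and is $O(k^{\alpha-1/2})$ for large $k$. So some fixed Majority beats the Dictator at all small $\delta$.
\end{IEEEproof}

We expect that $\Lambda_s=D_s$ for all $s\le1$ and all $\delta$. We have not proved this for $\sqrt2-1<s\le1$ and $29/4000<\delta<\delta_1(s)$. The proof above shows that \eqref{eq:mult} with $\alpha=1/2$ would suffice.

\section{The Binary Erasure Channel}\label{sec:bec}

Here the source is uniform on $\{0,1\}$, and each bit is erased with probability $\epsilon$. The \emph{Greedy Dictator} sends the first unerased bit. Conjecture 16 of \cite{WS} asserts that it attains $\gamma_{s,2}$.

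\begin{thm}
For $\epsilon=1/2$ and every $s>0$, we have $\gamma_{s,2}=2/(s+2)$, and the Greedy Dictator attains this value. For $s=1$ and every $1/2<\epsilon<1$, the Majority of the unerased bits is asymptotically strictly better than the Greedy Dictator.
\end{thm}
\begin{IEEEproof}
Let $\epsilon=1/2$. Take independent uniform strings $X^n$ and $\hat X^n$. Let $Y_i=X_i$ if $X_i=\hat X_i$, and erase $Y_i$ otherwise. Then both $(X^n,Y^n)$ and $(\hat X^n,Y^n)$ have the law of the channel. If $R_0,R_1$ are Alice's rankings for the two messages, her moment is
\[
\E\big[\I(f(Y^n)=0)R_0(X^n)^s+\I(f(Y^n)=1)R_1(\hat X^n)^s\big]\ \ge\ \E\min\{R_0(X^n),R_1(\hat X^n)\}^s .
\]
The two ranks are independent and uniform, so the right side is asymptotic to $2^{ns}\cdot2/((s+1)(s+2))$. Hence $\gamma_{s,2}\ge2/(s+2)$.

Put $p:=1-\epsilon$. For the Greedy Dictator, the conditional probability $g$ of message $1$ converges in law to $\sum_{i\ge1}p\epsilon^{i-1}X_i$. At $\epsilon=1/2$ this limit is uniform on $[0,1]$, and \eqref{eq:unif} gives the ratio $2/(s+2)$.

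For $s=1$, \eqref{eq:unif} shows that the ratio is $1-\E|g-g'|$, where $g'$ is an independent copy of $g$. Write $p/2=\sin^2\omega$, so that $0<\omega<\pi/6$ when $1/2<\epsilon<1$. For the Greedy Dictator, $\Var g=p/(4(2-p))$ in the limit. By Cauchy--Schwarz,
\[
\E|g-g'|=2\int_0^1g^*(u)(1-2u)\,du\le2\sqrt{\Var g/3}=\tan\omega/\sqrt3 .
\]
For Majority, the central limit theorem and Sheppard's formula give the limit
\[
\E|g-g'|=\E\big[\sgn(\sqrt p\,Z+\sqrt\epsilon\,Z'')\sgn(Z-Z')\big]=2\omega/\pi ,
\]
where $Z,Z',Z''$ are independent standard normals. The functions $\tan\omega/\sqrt3$ and $2\omega/\pi$ agree at $0$ and at $\pi/6$. The first is strictly convex, so it is smaller in between.
\end{IEEEproof}

\appendices
\section{Proofs}

\begin{IEEEproof}[Proof of Lemma \ref{lem:transfer}]
Let $(X_i,Y_i)$ be i.i.d.\ with law $Q\times W$, and let $\rho$ here denote their maximal correlation. Indecomposability gives $\rho<1$ \cite{Wit}. If $\rho=0$, then $Tf$ is constant and the claim is clear, so assume $\rho>0$. Choose vectors of functions $\xi=(\xi_j)$ and $\chi=(\chi_j)$ which, together with the constant $1$, are orthonormal bases of $L^2(Q)$ and $L^2(\pi)$. By the singular value decomposition we may arrange that
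\[
\E[\chi(Y)\mid X]=R_0\,\xi(X),\qquad\|R_0\|=\rho,\qquad\E[\chi_1(Y)\mid X]=\rho\,\xi_1(X).
\]
Functions of $y^n$ are multilinear polynomials in the vectors $\chi(y_i)$, and likewise for $x^n$. The \emph{influence} of coordinate $i$ is the sum of the squared norms of the coefficients that involve it. The operator $T$ preserves the set of coordinates of each monomial, and it contracts the part of degree $k$ by $\rho^k$. Also $Z_n=n^{-1/2}\sum_i\langle a,\xi(X_i)\rangle$ for a unit vector $a$.

Fix $\varepsilon>0$. We show that for all large $n$ and all helpers $f$, the law of $g=Tf$ under $\tilde Q_n$ is within $O(\varepsilon)$ of $\mathcal L$ in the bounded Lipschitz metric. This proves the lemma.

\emph{Step 1: low degree.} Let $f^\eta$ be the average of $f$ when each coordinate is independently resampled from $\pi$ with probability $\eta$. It is $\Delta_M$-valued, and its part of degree $k$ is that of $f$ multiplied by $(1-\eta)^k$. Therefore $\|Tf-Tf^\eta\|_2\le\eta\max_kk\rho^k$. Truncating $f^\eta$ at degree $D$ changes it by at most $(1-\eta)^D$ in $L^2$. Choose $\eta$ and then $D\ge1$, independently of $n$ and $f$. We get an $\R^M$-valued polynomial $\phi$ of degree at most $D$ such that
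\[
\|\phi\|_2\le1,\qquad\E\operatorname{dist}(\phi,\Delta_M)\le\varepsilon,\qquad\E|T\phi-g|\le\varepsilon .
\]

\emph{Step 2: Gaussian replacement.} Let $H$ be the set of coordinates whose influence on $\phi$ exceeds $\tau$, so that $|H|\le D/\tau$. For $i\notin H$, replace $(\xi(X_i),\chi(Y_i))$ by independent centered Gaussian pairs $(\Xi_i,\Upsilon_i)$ with the same covariance. Let $\hat\phi(Y_H,\Upsilon)$ be the result of this substitution in $\phi$. By multilinearity, the same substitution in $T\phi$ gives $\E[\hat\phi\mid X_H,\Xi]$. Put $\hat Z:=n^{-1/2}\sum_{i\notin H}\langle a,\Xi_i\rangle$.

We use the Lindeberg estimate underlying the invariance principle \cite[Section 3]{MOO}. For a multilinear polynomial of degree at most $D$ and a test function with bounded third derivatives, replacing one coordinate of influence $\iota$ changes the expectation by $O(\iota^{3/2})$. The constant depends only on $D$, $M$, $Q$, $W$ and the derivative bound. The estimate follows from Taylor's formula and $(2,3)$-hypercontractivity, and applies unchanged to vector-valued polynomials.

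Apply it to $\phi$ and to $(T\phi,Z_n)$. Outside $H$ their influences are at most $\tau+1/n$, and the influences sum to at most $D+1$. The total error is therefore $O(\sqrt{\tau+1/n})$. The terms of $Z_n$ indexed by $H$ have total variance $|H|/n$. Approximating Lipschitz test functions by smooth ones, we conclude the following for small $\tau$ and then large $n$. The law of $\phi$ is within $\varepsilon$ of the law of $\hat\phi$, and the law of $(T\phi,Z_n)$ is within $\varepsilon$ of the law of $(\E[\hat\phi\mid X_H,\Xi],\hat Z)$, both in the $1$-Wasserstein distance.

Let $F$ be the Euclidean projection of $\hat\phi$ onto $\Delta_M$. It is continuous, and $\E|F-\hat\phi|\le2\varepsilon$. Put $\hat g:=\E[F\mid X_H,\Xi]$. Then the laws of $(g,Z_n)$ and $(\hat g,\hat Z)$ are within $4\varepsilon$. The weight $\varphi^s$ is bounded and Lipschitz, and its mean tends to $I_s>0$. So the law of $g$ under $\tilde Q_n$ is within $O(\varepsilon)$ of the law of $\hat g$ under the measure reweighted by $\varphi(\hat Z)^s$. It remains to show that this last law lies in $\mathcal L$. From now on $n$ is fixed.

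\emph{Step 3: the reweighted Gaussian pair.} The weight is proportional to $e^{-s\hat Z^2/2}$, and $\hat Z$ is linear in $\Xi$. After reweighting, $\Xi=\Sigma^{1/2}\Theta$, where $\Theta$ is standard normal and $\Sigma\preceq I$. The pair $(X_H,Y_H)$ keeps its law and stays independent of $(\Xi,\Upsilon)$. The conditional law of $\Upsilon$ given $\Xi$ is unchanged. With $R:=I\otimes R_0$ and $C:=R\Sigma^{1/2}$, it is $\mathcal N(C\Theta,I-RR^{\mathsf T})$.

Suppose that Bob holds a vector $V$ whose law given $\Theta$ is $\mathcal N(\rho\Theta,(1-\rho^2)I)$. He can then generate $\Upsilon$ as $CV/\rho+V'$, where $V'$ is independent centered Gaussian noise with covariance
\[
I-RR^{\mathsf T}-\frac{1-\rho^2}{\rho^2}\,CC^{\mathsf T}\ \succeq\ I-\frac{RR^{\mathsf T}}{\rho^2}\ \succeq\ 0 .
\]
Hence $\hat g=\E[F'(Y_H,V)\mid X_H,\Theta]$, where $F'(y,v):=\E F(y,Cv/\rho+V')$ is continuous and $\Delta_M$-valued.

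\emph{Step 4: back to the product source.} For each coordinate $j$ of $\Theta$, take a fresh block of $\ell$ pairs with law $Q\times W$. Summing over that block, put
\[
\Theta_j^\ell:=\ell^{-1/2}\sum\xi_1(X_i),\qquad V_j^\ell:=\ell^{-1/2}\sum\chi_1(Y_i).
\]
Given the source letters, the coordinates of $V^\ell-\rho\Theta^\ell$ are independent. Each is a normalized sum of independent bounded centered variables, whose average variance tends almost surely to $1-\rho^2$. So the conditional law of $V^\ell-\rho\Theta^\ell$ tends to $\mathcal N(0,(1-\rho^2)I)$. Moreover, $\Theta^\ell\to\Theta$ in law. Since $F'$ is bounded and continuous, the conditional expectation of $F'(Y_H,V^\ell)$ given the source letters converges in law to $\hat g$ as $\ell\to\infty$. Each $F'(Y_H,V^\ell)$ is a helper for the product source, so the limit law lies in $\mathcal L$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:convex}]
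Put $t=e^x/(2\cosh x)$ with $x>0$. Then $S_\alpha(t)=2^{1-\alpha}\cosh(\alpha x)/\cosh^\alpha x$, and
\[
-\frac{dS_\alpha}{dx}=\frac{2^{1-\alpha}\alpha\sinh((1-\alpha)x)}{\cosh^{1+\alpha}x},\qquad
-\frac{d\ln S_\alpha}{dx}=\frac{\alpha\sinh((1-\alpha)x)}{\cosh x\,\cosh\alpha x}.
\]
Let $J(x):=\sinh((1-\alpha)x)/\sinh(x/2)$. It is nonincreasing, because $z\coth(zx)$ increases with $z$. Up to positive constants, the slopes $d\Gamma/dv$, $d\ln\Gamma/d\ln v$ and $d\ln\Gamma/dv$ are
\[
J(x)\cosh^{1/2-\alpha}x,\qquad J(x)\frac{\cosh(x/2)}{\cosh\alpha x},\qquad J(x)\frac{\cosh^{1/2}x}{\cosh\alpha x}.
\]
The first two are nonincreasing in $x$. So is the third when $\alpha^2\ge1/2$, since then $\frac12\tanh x\le\alpha^2\tanh x\le\alpha\tanh\alpha x$. As $v=S(t)$ decreases with $x$, the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:dict}(c)]
Constants depend only on $s$, and $\rho$ is small. We have $D_s(\delta)=1-\frac{1-\alpha}2\rho^2+O(\rho^4)$. Suppose that a Boolean $f$ of mean $\mu$ has value $\Lambda(f):=\|g\|_\alpha+\|1-g\|_\alpha<D_s(\delta)$.

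By \eqref{eq:cells}, $\Lambda(f)\ge\mu^{1+\theta}+\bar\mu^{1+\theta}\ge1-\theta h(\mu)$, where $h$ is the binary entropy in nats. By \eqref{eq:theta}, $\theta=(1-\alpha)\rho^2+O(\rho^4)$. So $h(\mu)>1/3$, and $\mu$ is bounded away from $0$ and $1$. Hypercontractivity \cite{OD} gives $\|g-\mu\|_3=O(\rho)$. A second-order Taylor expansion then yields
\[
\Lambda(f)=1-\frac{1-\alpha}2\,\rho^2\,\frac{w_1}{\mu\bar\mu}+O(\rho^3),
\]
where $w_1$ is the Fourier weight of $f$ at level one. Hence the weight above level one, $\mu\bar\mu-w_1$, is $O(\rho)$. By the Friedgut--Kalai--Naor theorem \cite{FKN}, $f$ differs from a constant or a signed Dictator on a set of measure $O(\rho)$. A constant is excluded. Up to symmetries, $f=f_0+e$ with $f_0=\I(x_1=1)$, $e=-x_1|e|$ and $\eta:=\E|e|=O(\rho)$.

For a nonnegative random variable $U$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|U\|_\alpha\ge\frac{(\E U)^{1+2s}}{(\E U^2)^s}\ge\E U-s\,\frac{\Var U}{\E U}.
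\end{equation}
Let $g_0:=T_\rho f_0=(1+\rho x_1)/2$. Apply \eqref{eq:holder} to $U=g/g_0$, under the probability measure with density proportional to $g_0^\alpha$, and do the same for $1-g$. In both cases $\E U\ge1/2$. Since $T_\rho$ is self-adjoint, the two linear terms contribute
\[
D_s(\delta)+\|g_0\|_\alpha^{1-\alpha}\,\E\big[e\,T_\rho\big(g_0^{\alpha-1}-(1-g_0)^{\alpha-1}\big)\big]
=D_s(\delta)+\|g_0\|_\alpha^{1-\alpha}\rho\big(\delta^{\alpha-1}-(1-\delta)^{\alpha-1}\big)\eta .
\]
This is at least $D_s(\delta)+c\rho^2\eta$ for some $c>0$. Each of the two variances is $O(\Var(T_\rho e)+\rho^2\eta^2)$. For $\rho\le1/2$, hypercontractivity gives
\[
\Var(T_\rho e)\le4\rho^2\|T_{1/2}e\|_2^2\le4\rho^2\|e\|_{5/4}^2=4\rho^2\eta^{8/5}.
\]
Therefore $\Lambda(f)-D_s(\delta)\ge\rho^2\big(c\eta-O(\eta^{8/5})\big)\ge0$ for small $\rho$, a contradiction.
\end{IEEEproof}

\end{document}
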